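\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Qb{\mathbb{Q}}
\newcommand\Gb{\mathbb{G}}
\newcommand\Pc{\mathcal{P}}
\newcommand\Nc{\mathcal{N}}
\newcommand\Cc{\mathcal{C}}
\newcommand\fe{f^{\mathrm{edge}}}
\newcommand\fs{f^{\mathrm{star}}}
\newcommand\ymax{y_{\max}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}

\title[Antiferromagnets on random cubic graphs]{Antiferromagnets on random cubic graphs: replica symmetry or infinite-step RSB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a spin system on the random $3$-regular graph with finitely many spins, arbitrary external fields, and an antiferromagnetic interaction matrix with positive entries. We prove that there are only two possibilities, and that the Kesten--Stigum threshold separates them. Up to and including the threshold, the free energy equals the first moment bound. Beyond it, each additional step of replica symmetry breaking (RSB) strictly improves the optimal interpolation bound, so no bound with finitely many steps is sharp. The RSB bounds on the independence ratio and on the maximum cut of random cubic graphs also improve strictly at every step.

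Along the way we show that the Kesten--Stigum bound gives the reconstruction threshold on the binary tree for all such interactions. The proofs are specific to degree $3$.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

How many steps of replica symmetry breaking does a given model on a sparse random graph need? For the maximum cut of the random cubic graph, the 1-RSB bound of \cite{clms} is $0.92410$ (as a fraction of the edges), and Harangi \cite{harangi-cut} lowered it to $0.92386$ with a second step. He had earlier found similar gains for the independence ratio \cite{harangi-ind}. Numerical optimization cannot tell whether such gains ever stop, or which models exhibit them. We answer both questions for antiferromagnets on cubic graphs.

Throughout, $\Gb_N$ is a uniform random $3$-regular graph on $N$ vertices, $N$ is even, and a.a.s.\ means with probability $1-o_N(1)$.

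\subsection{Spin systems}
We work in two settings. Each has a graph parameter $F$, a compact space $\Omega$ of \emph{messages}, and functions $\fe$, $\fs$, $T$ of the messages.

\smallskip
\noindent\emph{Positive temperature.} Let $S$ be a finite set with $|S|\ge2$, let $b\in(0,\infty)^S$, and let $A$ be a symmetric $S\times S$ matrix with positive entries. We assume that $A$ is \emph{antiferromagnetic} in the sense of \cite{gsv}: one eigenvalue is positive and all others are negative. Set
\[ F(G)=\log Z_G,\qquad Z_G=\sum_{\sigma\in S^{V(G)}}\ \prod_{v\in V(G)} b_{\sigma_v}\prod_{uv\in E(G)}A_{\sigma_u\sigma_v}. \]
Examples are the Ising and Potts antiferromagnets in arbitrary fields, and the hard-core model with a finite penalty for occupied edges. Here $\Omega$ is the simplex of probability vectors on $S$, and
\[ \fe(x,x')=\log x^{\top}Ax',\qquad \fs(x_1,x_2,x_3)=\log\sum_s b_s\prod_{i=1}^3(Ax_i)_s . \]
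The message $T(x_1,x_2)\in\Omega$ is proportional to $\big(b_s(Ax_1)_s(Ax_2)_s\big)_{s\in S}$. We put $\ymax=1$.

There is a unique $x^*\in\Omega$ with $T(x^*,x^*)=x^*$ (see Section~\ref{sec:config}). Let
\[ \Phi^*=\fs(x^*,x^*,x^*)-\tfrac32\fe(x^*,x^*),\qquad M_{st}=\frac{A_{st}x^*_t}{(Ax^*)_s}. \]
The number $\Phi^*$ is the first moment bound. The matrix $M$ is a reversible transition matrix, and $\lambda$ will denote the largest absolute value of its eigenvalues other than $1$.

\smallskip
\noindent\emph{Zero temperature.} For $0<a<3$ set
\[ F(G)=\max_{U\subseteq V(G)}\big(a|U|-e[U]\big), \]
where $e[U]$ counts the edges inside $U$. For $a=1$ this is the independence number. For $a=3/2$ and cubic $G$ it is half the size of the maximum cut. Here $\Omega=[0,1]$, $\ymax=\infty$,
\[ \fe(x,x')=\max(x,x'),\qquad \fs(x_1,x_2,x_3)=\max(a,x_1+x_2+x_3), \]
and $T(x_1,x_2)$ is the point of $[0,1]$ nearest to $a-x_1-x_2$.

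\smallskip
In both settings there is a continuous function $\kappa$ with
\begin{equation}\label{eq:cavity}
\fs(x_1,x_2,x_3)=\fe\big(T(x_1,x_2),x_3\big)+\kappa(x_1,x_2).
\end{equation}

\subsection{Interpolation method}
An \emph{$r$-step trial} is a random message $X=X(U_0,\ldots,U_r)\in\Omega$, where the $U_k$ are independent uniform variables. We say that $U_k$ is at \emph{level} $k$. The \emph{Parisi parameters} are real numbers $0=y_0\le y_1\le\cdots\le y_r\le\ymax$. For a bounded function $V$ of finitely many independent trials, let $V_r=V$ and
\[ V_{k-1}=\frac1{y_k}\log\Eb\big[e^{y_kV_k}\,\big|\,\text{levels}<k\big]\quad(k=r,\ldots,1),\qquad \Psi(V)=\Eb V_0 . \]
If $y_k=0$, the corresponding operation is the conditional expectation. With independent copies $X_i$ of $X$, define
\[ \Pc(X,y)=\Psi\big(\fs(X_1,X_2,X_3)\big)-\tfrac32\,\Psi\big(\fe(X_1,X_2)\big),\qquad B_r=\inf_{X,y}\Pc(X,y). \]
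Thus $B_r$ is the best $r$-RSB bound, and $B_0\ge B_1\ge\cdots$. The following is the interpolation bound of \cite{fl,pt,lo,ssz}. We include a proof in Section~\ref{sec:formulas}, since we need it for general $A$.

\begin{proposition}\label{prop:interp}
In both settings and for every $r$, a.a.s.\ $F(\Gb_N)/N\le B_r+o_N(1)$.
\end{proposition}

We put no restriction on the distribution of $X$. In particular, for $a=3/2$ and degree $3$, the $r$-RSB bounds on the cut fraction in \cite[Sections 3.2 and 4]{harangi-cut} are values of $\frac43\Pc$. To see this, substitute $x=(1+t)/2$ and $z=e^{-y_r/2}$, and absorb the one-message terms as in Section~\ref{sec:offsets}.

\subsection{Results}
Our main theorem locates the phase transition of every system as above and shows that no finite RSB scheme describes what lies beyond it.

\begin{theorem}\label{thm:main}
Let $b$ be positive, and let $A$ be antiferromagnetic with positive entries.
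\begin{enumerate}
\item[(a)] If $2\lambda^2\le1$, then $\frac1N\log Z_{\Gb_N}\to\Phi^*$ in probability, and $B_r=\Phi^*$ for every $r$.
\item[(b)] If $2\lambda^2>1$, then $\Phi^*>B_0>B_1>B_2>\cdots$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:interp}, in case (b) each $B_r$ exceeds the true free energy by a positive constant. So none of these systems has a phase in which a 1-RSB bound is sharp and beats the first moment bound. The same happens for ground states.

\begin{theorem}\label{thm:zero}
At zero temperature, for every $0<a<3$, we have $a/2>B_0>B_1>B_2>\cdots$. In particular, for no $r$ is the optimal $r$-RSB bound on the independence ratio or on the maximum cut of the random cubic graph sharp.
\end{theorem}

The proof of Theorem~\ref{thm:main}(a) goes through the broadcast process on the rooted binary tree. The root has the stationary distribution of a transition matrix $M$, and each child receives its spin from its parent through $M$. The process is \emph{non-reconstructible} if the spins at depth $n$ are asymptotically independent of the root spin.

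\begin{theorem}\label{thm:ks}
Let $M$ be a finite reversible transition matrix with positive entries whose eigenvalues other than $1$ are negative. Let $\lambda$ be the largest of their absolute values. If $2\lambda^2<1$, then the broadcast process on the binary tree is non-reconstructible.
\end{theorem}

This is sharp, since reconstruction is possible when $2\lambda^2>1$ \cite{ks}.

\subsection{Comparison with earlier work}
Infinite-step RSB on sparse graphs was predicted for the Bethe lattice spin glass \cite{mp} and for independent sets at small degrees \cite{bkzz}. Rigorous results of this type are known for the Sherrington--Kirkpatrick (SK) model. Auffinger, Chen and Zeng \cite{acz} excluded finite RSB at zero temperature, and Zhou \cite{zhou}, Lopatto \cite{lopatto} and Chen \cite{chen} proved that the Parisi measure has no gaps. These proofs analyse the Parisi PDE, which is not available here.

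For diluted models with Poisson degrees, the M\'ezard--Parisi formula has recently been proved \cite{openai,panchenko-mp}. It identifies the infimum over all depths, but does not say whether a finite depth suffices. For the two problems in Theorem~\ref{thm:zero}, the earlier results we know of compare particular bounds with few steps \cite{harangi-ind,harangi-cut}.

For the Ising antiferromagnet without a field, the location of the transition in Theorem~\ref{thm:main} is due to Coja-Oghlan, Loick, Mezei and Sorkin \cite{clms}, in every degree. The Kesten--Stigum bound is known to be sharp for particular channels, such as symmetric and nearly symmetric binary ones \cite{brz,bcmr}. It fails for others \cite{mossel,sly}, in some cases already on the binary tree.

Some restriction on the degree is necessary. The 1-RSB formula for the independence ratio is exact in large degree \cite{dss}, and in fact from degree $20$ on \cite{d20}. We prove nothing about degrees $4$ and higher, and we do not prove that $B_r$ converges to the true value.

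\subsection{Why degree three}
Suppose that an optimal trial cannot be improved by one more step. Split its last level in two, and reveal the message at the earlier of the two levels with probability $t$. Let $g(t)$ be the first-order effect of separating the two Parisi parameters. Optimality forces double zeros of $g$ at $t=0$ and at $t=1$. But $g$ is a polynomial whose degree is at most that of the graph. In degree $3$ it must vanish identically, and we show that this is too rigid for the map $T$.

The idea of playing the two ends of a gap against each other comes from the SK papers \cite{zhou,lopatto}. The use of erasure and of a cubic polynomial in its place appears to be new. The same polynomial identity drives the proof of Theorem~\ref{thm:ks}.

\section{Configuration model and first moment} \label{sec:config}

Give each of $N$ vertices three half-edges. Let $G_j$ be the multigraph formed by an ordered list of $j$ disjoint pairs of half-edges, chosen uniformly at random, and let $\Pb_j$ be its law. Unpaired half-edges are called \emph{free}. Conditioned on being simple, which has probability bounded below, $G_{3N/2}$ is distributed as $\Gb_N$. Adding an edge changes $F$ by $O(1)$, so Azuma's inequality gives
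\begin{equation}\label{eq:azuma}
\Pb_j\big(|F(G_j)-\Eb F(G_j)|>\eta N\big)\le 2e^{-c\eta^2N};
\end{equation}
see \cite{wormald}. It therefore suffices to estimate $\Eb F(G_{3N/2})$.

\subsection{Normalization}
At positive temperature, Brouwer's theorem provides a fixed point $x^*$. Put
\[ \pi_s=\frac{x^*_s(Ax^*)_s}{x^{*\top}Ax^*},\qquad K_{st}=\frac{A_{st}\;x^{*\top}Ax^*}{(Ax^*)_s(Ax^*)_t}. \]
Then $K\pi=\mathbf 1$, $M_{st}=K_{st}\pi_t$, and $\pi_s$ is proportional to $b_s(Ax^*)_s^3$. Replacing $(b,A)$ by $(\pi,K)$ multiplies the weight of every configuration on a cubic graph by $e^{-N\Phi^*}$. It also lowers each $B_r$ by $\Phi^*$: map $x$ to the message proportional to $(x_s(Ax^*)_s)_s$, and absorb the normalizing factor as in Section~\ref{sec:offsets}. \emph{From now on we assume $b=\pi$, $A=K$, $x^*=\pi$ and $\Phi^*=0$.}

The matrix $K$ is congruent to the original $A$. Hence $K_{st}=1-\sum_i\lambda_if_i(s)f_i(t)$, where the $f_i$ form an orthonormal basis of the mean zero functions in $L^2(\pi)$ and $0<\lambda_i\le\lambda<1$. With $\xi(x)=\big(\sqrt{\lambda_i}\sum_sx_sf_i(s)\big)_i$ this gives
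\begin{equation}\label{eq:xi}
x^\top Kx'=1-\xi(x)\cdot\xi(x'),\qquad \max_\Omega|\xi|<1,\qquad \xi(x)=0\iff x=\pi .
\end{equation}
The middle statement holds because $K$ has positive entries. We write $\xi(s)$ for $\xi(\delta_s)$.

\subsection{The planted model}
Let $\Pb_j^*$ be the law on pairs $(G,\sigma)$ proportional to $\Pb_j(G)\prod_v\pi_{\sigma_v}\prod_{uv}K_{\sigma_u\sigma_v}$. Given $G$, the configuration $\sigma$ has the Boltzmann distribution.

\begin{lemma}\label{lem:planted}
Suppose $2j/(3N)\to p\in[0,1]$. Then $\Eb Z_{G_j}=e^{o(N)}$, and under $\Pb_j^*$ the spin frequencies converge to $\pi$. If $p<1$, the neighbourhoods of two random free half-edges, with their spins, converge to two independent copies of the broadcast process on the root cluster of $p$-percolation on the binary tree.
\end{lemma}

\begin{proof}
The type of a vertex is its spin together with the set of its paired half-edges. Let $\theta$ be the empirical law of the vertex types. Let $\nu$ be the symmetric empirical law of the spins at the two ends of an edge, and let $m$ be its marginal. By Stirling's formula, the contribution of $(\theta,\nu)$ to $\Eb Z_{G_j}$ has exponential rate
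\[ -\KL\big(\theta\,\|\,\pi\otimes\mathrm{Ber}(p)^{\otimes3}\big)+\frac{3p}2\Big(\sum_{s,t}\nu_{st}\log K_{st}-\KL(\nu\,\|\,m\otimes m)\Big). \]
The last bracket is at most $\log m^\top Km\le0$. So the maximal rate is $0$. It is attained only at $\theta=\pi\otimes\mathrm{Ber}(p)^{\otimes3}$ and, if $p>0$, at $\nu_{st}=\pi_sK_{st}\pi_t$. There are polynomially many choices of $(\theta,\nu)$, so both concentrate. Given them and the vertex types, the pairing is uniform among those with the prescribed edge counts. The usual exploration now gives the local limit.
\end{proof}

For $p=1$ the planted model does not depend on the choice of $x^*$. So $\pi$ does not depend on it either. As $\pi$ determines $Ax^*$ up to a factor and $A$ is invertible, $x^*$ is unique.

\section{Replica formulas} \label{sec:formulas}

\subsection{Tilts and offsets} \label{sec:offsets}
The \emph{tilt by $V$} is the law under which level $k$ has conditional density $e^{y_k(V_k-V_{k-1})}$ given the earlier levels. Level $0$ is never tilted. The following facts are immediate from the recursion.
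\begin{itemize}
\item $\Psi(V+V')=\Psi(V)+\Psi^V(V')$, where $\Psi^V$ is computed under the tilt by $V$. Tilting by $V$ and then by $V'$ is tilting by $V+V'$.
\item $\Psi$ is additive on functions of disjoint sets of independent trials.
\item If $y_r>0$, then $y_r^2\,\partial\Psi(V)/\partial y_r$ is the tilted expectation of the relative entropy of the tilted conditional law of level $r$ with respect to the untilted one. If $r=1$ and $y_1=0$, the derivative is $\frac12\Eb\Var(V\mid\text{level }0)$.
\end{itemize}

It is convenient to let a trial carry a bounded real \emph{offset} $C=C(U_0,\ldots,U_r)$, which is added to $\fe$ and $\fs$ once for each argument. By the first two facts, $\Pc$ then has the same value as for the trial without offset tilted by $C$, because $3\Psi(C)-\frac32\cdot2\Psi(C)=0$. So offsets do not change $B_r$.

For trials $\zeta=(X,C)$ and $\zeta'=(X',C')$, sampled independently, define
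\[ \zeta\star\zeta'=\big(T(X,X'),\ C+C'+\kappa(X,X')\big),\qquad E(\zeta,\zeta')=\Psi\big(\fe(X,X')+C+C'\big). \]
Here two uniform variables at the same level are coded as one. By \eqref{eq:cavity}, $E(\zeta\star\zeta',\zeta'')$ is symmetric in its three arguments, and
\begin{equation}\label{eq:P}
\Pc(\zeta)=E(\zeta\star\zeta,\zeta)-\tfrac32E(\zeta,\zeta).
\end{equation}

A convex combination of trials is again a trial: make the choice at level $0$. Both $E$ and $\star$ are affine in each argument under this operation, and we extend them bilinearly to formal linear combinations of trials. The \emph{mass} of a combination is the sum of its coefficients. In this sense $\Pc$ is a cubic polynomial, and its derivative at $\zeta$ in the direction $\nu$ is
\begin{equation}\label{eq:grad}
3E(\zeta\star\zeta-\zeta,\nu).
\end{equation}

\begin{lemma}\label{lem:neg}
For all Parisi parameters, $E(\nu,\nu)\le0$ whenever $\nu$ has mass zero.
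\end{lemma}

\begin{proof}
Call a kernel $h$ \emph{$y$-hyperbolic} if
\[ e^{yh(x,x')}=g(x)g(x')\big(1-\langle\chi(x),\chi(x')\rangle\big), \]
where $\log g$ is bounded and $\chi$ takes values in a Hilbert space with $\sup\|\chi\|<1$. At positive temperature, $\fe$ is $1$-hyperbolic by \eqref{eq:xi}. At zero temperature it is $y$-hyperbolic for every $y>0$, since $e^{y\max(x,x')}=e^{yx}e^{yx'}e^{-y\min(x,x')}$ and $1-e^{-y\min(x,x')}$ is a Brownian covariance. Offsets are absorbed by $g$.

A $y$-hyperbolic kernel is $y'$-hyperbolic for $0<y'<y$, because $1-(1-t)^{y'/y}$ has nonnegative Taylor coefficients. The operation $h\mapsto y^{-1}\log\Eb e^{yh}$, with independent averaging in the two arguments, preserves $y$-hyperbolicity: $\chi$ is replaced by a weighted mean. Apply this to the levels with positive parameter. Expanding the logarithm, we are left with a sum of one-argument terms minus a positive semidefinite kernel. The remaining expectations preserve this form, and the one-argument terms vanish on $(\nu,\nu)$.
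\end{proof}

\subsection{The general replica bound}
\begin{proof}[Proof of Proposition~\ref{prop:interp}]
We follow the random walk form of the interpolation \cite{salez}. Start with positive temperature. By continuity assume $0<y_1<\cdots<y_r<1$. Ruelle's cascade gives random weights $w_\alpha$ on the leaves of a tree of depth $r$ such that $\Psi(V)=\Eb\log\sum_\alpha w_\alpha e^{V(\alpha)}$, where the level $k$ variables are placed independently on the nodes of depth $k$ \cite[Theorem 2.9]{panchenko-book}.

Take $G_j$ and attach independent copies of the trial to $k$ random free half-edges. A copy attached at $v$ contributes the factor $(KX(\alpha))_{\sigma_v}$. Let $F(j,k)$ be the expected logarithm of the partition function, summed over $(\sigma,\alpha)$ with the weights $w_\alpha$. Let $n=3N-2j-k$.

Consider adding a link between two objects, each of which is a random free half-edge or a fresh copy of the trial. By \eqref{eq:xi}, the expected gain is
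\[ -\sum_{\ell\ge1}\frac1\ell\,\Eb\big\langle m_\ell\cdot m_\ell'\big\rangle+O(1/n). \]
Here $\langle\cdot\rangle$ averages over $\ell$ replicas, and $m_\ell,m'_\ell$ are the means of $\xi^1\otimes\cdots\otimes\xi^\ell$ over the choice of the respective object. A link between two fresh copies gains exactly $\Psi(\fe)$. Completing the square, we obtain
\[ F(j+1,k)-F(j,k)+\Psi(\fe)\le2\big(F(j,k+1)-F(j,k)\big)+O(1/n). \]
Now walk from $(j,k+1)$ to $(j+1,k)$ or to $(j,k)$ with equal probabilities, starting at $(0,3N-\lceil N^{2/3}\rceil)$. Except with probability $e^{-cN^{1/3}}$, the number $n$ stays between $N^{2/3}/2$ and $2N^{2/3}$ until $k=0$. Summing the inequality along the walk gives
\[ N\Psi(\fs)=F(0,3N)\ge F(3N/2,0)+\tfrac32N\Psi(\fe)-O(N^{2/3}), \]
which is the claim.

For zero temperature, apply this to $b=(1,e^{\beta a})$ and $A=\big(\begin{smallmatrix}1&1\\1&e^{-\beta}\end{smallmatrix}\big)$, with messages proportional to $(1,e^{\beta X})$ and parameters $y_k/\beta$. Divide by $\beta$ and let $\beta\to\infty$.
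\end{proof}

\subsection{Optimal trials}
Call a probability measure \emph{spread} if it is not a point mass.

\begin{lemma}\label{lem:attain}
The infimum $B_0$ is attained. If $r\ge1$ and $B_r<B_{r-1}$, then $B_r$ is attained by a trial without offset. For this trial $y_{r-1}<y_r<\ymax$, and with positive probability the conditional law of $X$ given the levels below $r$ is spread.
\end{lemma}

\begin{proof}
The value $\Pc(X,y)$ depends only on $y$ and on the iterated conditional law of $X$. This law lies in a compact space, obtained from $\Omega$ by passing $r+1$ times to probability measures, and the dependence is continuous. So the infimum is attained if $y_r$ stays bounded along a minimizing sequence.

At zero temperature, replace $X$ by $y_r^{-1}\log\Eb[e^{y_rX}\mid\text{levels}<r]\in[0,1]$. This removes the last level and changes $\Pc$ by $O(1/y_r)$, because $\fe$ and $\fs$ are maxima of two sums. So $y_r$ does stay bounded.

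In each remaining case the last level could be removed without changing $\Pc$. If $y_r=1$ at positive temperature, replace $X$ by its conditional mean. If $y_r=y_{r-1}$, merge the two levels. If the conditional law is a.s.\ a point mass, drop the level.
\end{proof}

Fix the reference message $o=\pi$ at positive temperature and $o=0$ at zero temperature. For a given $y>0$ put
\[ k(x,w)=\exp\big(y\fe(x,w)-y\fe(x,o)\big), \]
and extend $k$ bilinearly to measures. Note that $k(x,o)=1$.

\begin{lemma}\label{lem:sep}
Let $\nu$ be a signed measure on $\Omega$ of total mass zero. Suppose that $\int\fe(x,w)\,d\nu(x)$ does not depend on $w$, or that $k(\nu,\cdot)=0$ for some $0<y<\ymax$. Then $\nu=0$.
\end{lemma}

\begin{proof}
At positive temperature take $w=\pi+tz$ with $\sum_sz_s=0$, so that $x^\top Kw=1+t\,x^\top Kz$. All Taylor coefficients of positive order of $\log(1+t)$ and $(1+t)^y$ are nonzero. Hence $\nu$ annihilates all powers of the linear forms $x^\top Kz$. These forms separate the points of $\Omega$, so $\nu=0$.

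At zero temperature, the right derivatives at $w\in[0,1)$ are $\nu([0,w])$ and $y\int_{[0,w]}e^{y(w-x)}d\nu(x)$, respectively. So $\nu$ vanishes on $[0,1)$, and hence everywhere.
\end{proof}

\section{One more step always helps} \label{sec:step}

Assume that $B_{r+1}=B_r$, and let $r\ge0$ be the least such index. Let $(X,y)$ be an optimal $r$-step trial as in Lemma~\ref{lem:attain}. We show that $r=0$ and that $X$ is deterministic.

\subsection{A cubic with two double zeros}
In this section trials have $r+1$ steps and may carry offsets. The parameters are $(y_1,\ldots,y_r,y_r+\delta)$ with $\delta\ge0$ small. We write $E_\delta$ and $\Pc_\delta$ for the corresponding functionals, and $\dot E$ and $\dot\Pc$ for their right derivatives at $\delta=0$. By assumption,
\begin{equation}\label{eq:opt}
\Pc_\delta(\zeta)\ge B_r\qquad\text{for all $\zeta$ and all small $\delta\ge0$.}
\end{equation}
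The optimal trial can be used in two ways:
\[ \zeta_0=X(U_0,\ldots,U_{r-1},U_{r+1}),\qquad \zeta_1=X(U_0,\ldots,U_{r-1},U_r). \]
The form $E_0$ does not distinguish them, and $\Pc_0(\zeta_0)=\Pc_0(\zeta_1)=B_r$. Define
\[ \Nc=\{\nu\text{ of mass zero}:E_0(\nu,\nu)=0\},\qquad \Nc'=\{\nu\in\Nc:\dot E(\nu,\nu)=0\}. \]
By Lemma~\ref{lem:neg} and Cauchy--Schwarz, $\Nc$ is a vector space, and $E_0(\nu,\zeta)$ has the same value $\ell(\nu)$ for all trials $\zeta$ when $\nu\in\Nc$. Lemma~\ref{lem:neg} for $\delta>0$ shows that $\dot E$ is negative semidefinite on $\Nc$. So $\Nc'$ is a vector space too, and
\begin{equation}\label{eq:null}
\dot E(\nu,\nu')=0\qquad(\nu\in\Nc',\ \nu'\in\Nc).
\end{equation}
Let $\Cc$ be the convex set of trials $\zeta$ with $\zeta-\zeta_0\in\Nc$. It contains $\zeta_1$.

\begin{lemma}\label{lem:critical}
Let $\zeta\in\Cc$. Then $\zeta\star\zeta\in\Cc$ and $\dot\Pc(\zeta)\ge0$. If $\dot\Pc(\zeta)=0$, then $\zeta\star\zeta-\zeta\in\Nc'$, and the derivative of $\dot\Pc$ at $\zeta$ vanishes in every direction of $\Nc$.
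\end{lemma}

\begin{proof}
Write $\zeta=\zeta_0+\nu$ and expand \eqref{eq:P}. By symmetry, the cubic term changes by $3\ell(\nu)$ and $E_0(\zeta,\zeta)$ changes by $2\ell(\nu)$. So $\Pc_0(\zeta)=B_r$, and \eqref{eq:opt} gives $\dot\Pc(\zeta)\ge0$.

Let $\omega=\zeta\star\zeta-\zeta$. For $0\le t\le1$, $\zeta+t\omega$ is a trial. So \eqref{eq:grad} and \eqref{eq:opt} give $E_0(\omega,\omega)\ge0$. Hence $\omega\in\Nc$, and the whole segment lies in $\Cc$.

If $\dot\Pc(\zeta)=0$, then $\zeta$ minimizes $\dot\Pc$ over $\Cc$. The derivative of $\dot\Pc$ at $\zeta$ is $3\dot E(\omega,\cdot)$. So $\dot E(\omega,\omega)\ge0$, which means that $\omega\in\Nc'$. Now use \eqref{eq:null}.
\end{proof}

\begin{lemma}\label{lem:cubic}
Both $\zeta_0\star\zeta_0-\zeta_0$ and
\[ Q=\zeta_0\star\zeta_0+\zeta_1\star\zeta_1-\zeta_0\star\zeta_1-\zeta_1\star\zeta_0 \]
belong to $\Nc'$. If $r=0$, then $T(X_1,X_2)$ has the same law as $X$.
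\end{lemma}

\begin{proof}
The trial $\zeta_1$ does not use the last level, so $\dot\Pc(\zeta_1)=0$. We claim that $\dot\Pc(\zeta_0)=0$ as well. For $r\ge1$ this number is $\partial\Pc(X,y)/\partial y_r$, which vanishes because $y_{r-1}<y_r<\ymax$.

Let $r=0$. By Lemma~\ref{lem:critical}, $E_0(\zeta_0\star\zeta_0-\zeta_0,w)$ is the same for all deterministic messages $w$. By Lemma~\ref{lem:sep}, $T(X_1,X_2)$ has the law of $X$. Let $v_i$ and $e_i$ be the variances of an $i$-variable Hoeffding component of $\fs(X_1,X_2,X_3)$ and of $\fe(X_1,X_2)$. Comparing the components that involve $X_3$ in \eqref{eq:cavity} gives $e_1=v_1$ and $e_2=2v_2+v_3$. Therefore
\[ \dot\Pc(\zeta_0)=\tfrac12(3v_1+3v_2+v_3)-\tfrac34(2e_1+e_2)=-\tfrac14v_3\le0. \]
Since $\dot\Pc\ge0$ on $\Cc$, the claim follows.

Let $\zeta_t=(1-t)\zeta_0+t\zeta_1$. The function $g(t)=\dot\Pc(\zeta_t)$ is a polynomial of degree at most $3$. By Lemma~\ref{lem:critical} it has double zeros at $0$ and $1$, so it vanishes identically. The same lemma now gives $\zeta_t\star\zeta_t-\zeta_t\in\Nc'$ for every $t\in[0,1]$. The two combinations in the statement are the coefficients of $t^0$ and $t^2$.
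\end{proof}

\subsection{From null vectors to equal laws}
Assume $r\ge1$, and use $y=y_r$ in the definition of $k$. Given a trial $\zeta=(X',C')$, tilt it by $C'+\fe(X',o)$ at $\delta=0$. Under this tilt, let $\bar\mu$ and $\mu$ be the conditional laws of $X'$ given the levels up to $r-1$ and up to $r$, respectively. Let $\Lambda(\zeta)$ be the joint law of $(\bar\mu,\mu)$. The map $\Lambda$ is affine, and we extend it linearly.

\begin{lemma}\label{lem:laws}
If $\nu\in\Nc'$, then $\Lambda(\nu)=0$.
\end{lemma}

\begin{proof}
Let $\rho,\tau$ be finitely supported laws on messages with offsets. An offset $c$ of $w$ multiplies $k(\cdot,w)$ by $e^{yc}$. For small $\eta,\eta'>0$ we build two test trials $\theta_0,\theta_1$ that do not use the levels below $r-1$.

At level $r-1$ we decide, with probability $1-\eta$, that the message is $o$. Otherwise, at level $r$ we choose the law $\tau$ with probability $\eta'$ and the law $\rho$ with probability $1-\eta'$. A sample from $\rho$ is drawn at level $r$. A sample from $\tau$ is drawn at level $r+1$ in $\theta_0$, and at level $r$ in $\theta_1$. Since the last two parameters agree at $\delta=0$, we have $\theta_0-\theta_1\in\Nc$. So $\dot E(\nu,\theta_0-\theta_1)=0$ by \eqref{eq:null}.

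We compute $\dot E(\zeta,\theta_0-\theta_1)$ for a trial $\zeta$ from the relative entropy formula of Section~\ref{sec:offsets}. After $\zeta$ has been tilted as above, what remains of the edge function is $y^{-1}\log k(X',w)$. The two relative entropies differ only when $\tau$ is chosen. By the chain rule, their difference is the relative entropy of the tilted law $k(\mu,w)\tau(dw)/k(\mu,\tau)$ of the sample with respect to $\tau$. With $\varphi(z)=z\log z$, this equals $h_\tau(\mu)/k(\mu,\tau)$, where
\[ h_\tau(\mu)=\int\varphi\big(k(\mu,w)\big)\,\tau(dw)-\varphi\big(k(\mu,\tau)\big). \]
On the event that $\tau$ is chosen, the remaining tilt has the following densities. Write $\rho'=(1-\eta')\rho+\eta'\tau$ and $m=y_{r-1}/y_r\in[0,1)$. At level $r$ the density is $k(\mu,\tau)/k(\bar\mu,\rho')$. At level $r-1$ it is $k(\bar\mu,\rho')^m(1+O(\eta))$. At earlier levels it is $1+O(\eta)$. Dividing by $\eta\eta'$ and letting $\eta,\eta'\to0$, we conclude that
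\begin{equation}\label{eq:test}
\int k(\bar\mu,\rho)^{m-1}\,h_\tau(\mu)\,d\Lambda(\nu)=0\qquad\text{for all }\rho,\tau.
\end{equation}

Replace $\rho$ by $(1-s)\delta_o+s\rho$ and $\tau$ by $(1-t)\delta_o+t\tau$, and expand in $s$ and $t$. All Taylor coefficients of $(1+s)^{m-1}$ are nonzero, and so are those of $\varphi(1+t)$ of order at least $2$. Hence
\[ \int\big(k(\bar\mu,\rho)-1\big)^i\big(k(\mu,\tau)-1\big)^n\,d\Lambda(\nu)=0\qquad(i\ge0,\ n\ge2). \]
By polarization, $\Lambda(\nu)$ annihilates any monomial in the functions $k(\bar\mu,w)-1$ times any monomial of degree at least $2$ in the functions $k(\mu,w)-1$. Taking for $w$ the message $o$ with a nonzero offset gives a nonzero constant function, so the restriction on the degree can be dropped. These functions separate points by Lemma~\ref{lem:sep}. The Stone--Weierstrass theorem finishes the proof.
\end{proof}

\subsection{The case \texorpdfstring{$r\ge1$}{r>0} is impossible}
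Take two independent copies $X_1,X_2$ of the optimal $r$-step trial, put $Y=T(X_1,X_2)$, and tilt by $\fs(X_1,X_2,o)$. Condition on the levels below $r$. The conditional law of $(X_1,X_2)$ is then equivalent to $\mu_1\otimes\mu_2$, where $\mu_i$ is the untilted conditional law of $X_i$. Let $\bar\nu$ be the conditional law of $Y$, and let $\nu_i$ be its conditional law when $X_i$ is also given. By Lemmas~\ref{lem:cubic} and~\ref{lem:laws}, $\Lambda(Q)=0$. This says that
\begin{equation}\label{eq:identity}
\law(\bar\nu,\nu_1)+\law(\bar\nu,\nu_2)=\law(\bar\nu,\bar\nu)+\law(\bar\nu,\delta_Y).
\end{equation}

\begin{lemma}\label{lem:dictator}
Almost surely, given the levels below $r$, the message $Y$ is a function of $X_1$ alone or of $X_2$ alone.
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, each $\nu_i$ is a.s.\ either $\bar\nu$ or a point mass. Let $D_i$ be the event that it is a point mass, and let $p_i$ be the conditional probability of $D_i$. Again by \eqref{eq:identity},
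\begin{equation}\label{eq:balance}
\Eb\big[(p_1+p_2-1)\mathbf 1\{\bar\nu\text{ is spread}\}\big]=0.
\end{equation}
Suppose that $\bar\nu$ is spread and $p_1>0$. Off $D_1$ the law of $Y$ is $\bar\nu$, so the same is true on $D_1$. Thus on $D_1$, $Y$ is a nonconstant function of $X_1$. If also $p_2>0$, then on the product set $D_1\cap D_2$ this function agrees with a function of $X_2$. It would then be constant, because the joint law is equivalent to a product. So at most one of $p_1,p_2$ is positive, and $p_1+p_2\le1$. By \eqref{eq:balance}, one of them equals $1$.
\end{proof}

By Lemma~\ref{lem:attain}, $\mu_1$ and $\mu_2$ are both spread with positive probability. At positive temperature, $T$ is injective in each argument, since $K$ is invertible. This contradicts Lemma~\ref{lem:dictator}.

At zero temperature we need a little more. Let $[l_i,u_i]$ be the convex hull of the support of $\mu_i$, and suppose that both $\mu_i$ are spread. Say that $Y$ is a function of $X_1$. By continuity, $T(x,l_2)=T(x,u_2)$ for $x\in\{l_1,u_1\}$. So each of these two values of $x$ satisfies $x+l_2\ge a$ or $x+u_2\le a-1$. They cannot satisfy different alternatives, as that would give $u_1-l_1\ge1+u_2-l_2>1$. Hence
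\begin{equation}\label{eq:saturate}
l_1+l_2\ge a\qquad\text{or}\qquad u_1+u_2\le a-1.
\end{equation}
Before the tilt, the two intervals are independent and identically distributed. Since \eqref{eq:saturate} is a closed condition, it holds for any two intervals in the support of their law conditioned on being nondegenerate.

Pairing an interval with itself, we see that each nondegenerate $[l,u]$ in this support is \emph{high}, meaning $l\ge a/2$, or \emph{low}, meaning $u\le(a-1)/2$. The two kinds cannot both occur. Indeed, a high $[l,u]$ and a low $[l',u']$ force $1<a<2$. Then $l+l'<(a+1)/2<a$ and $u+u'>a/2>a-1$, against \eqref{eq:saturate}.

Lemmas~\ref{lem:cubic} and~\ref{lem:laws} also give $\Lambda(\zeta_0\star\zeta_0)=\Lambda(\zeta_0)$. Tilting does not change supports. So $\bar\nu$ is spread with positive probability, and when it is, its support is of the same kind, high or low, as that of the spread inputs. Moreover, $\bar\nu$ can only be spread if one of the inputs is, say $\mu_1$.
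\begin{itemize}
\item In the high case $X_1\ge a/2$, so $Y\le a/2$. Hence $\bar\nu$ cannot be both spread and high.
\item In the low case $X_1\le(a-1)/2$ and $X_2\le1$, so $Y\ge(a-1)/2$. Hence $\bar\nu$ cannot be both spread and low.
\end{itemize}
This contradiction shows that $r=0$.

\subsection{The case \texorpdfstring{$r=0$}{r=0}}
Let $\tau$ be a law of full support on $\Omega$. Let $\theta_0$ and $\theta_1$ be the trials that draw a sample from $\tau$ at level $1$ and at level $0$, respectively. Then $\theta_0-\theta_1\in\Nc$. Let $\mathcal H$ be $L^2(\tau)$ modulo constants. For a trial $\zeta=(X',C')$, the law of total variance gives
\[ \dot E(\zeta,\theta_0-\theta_1)=\tfrac12\,\Eb\,\big\|\Eb[\fe(X',\cdot)\mid\text{level }0]\big\|_{\mathcal H}^2 . \]
Put $\Theta=\fe(T(X_1,X_2),\cdot)\in\mathcal H$. By Lemma~\ref{lem:cubic} and \eqref{eq:null},
\[ 0=2\dot E(Q,\theta_0-\theta_1)=\Eb\,\big\|\Theta-\Eb[\Theta\mid X_1]-\Eb[\Theta\mid X_2]+\Eb\Theta\big\|^2_{\mathcal H}. \]
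So $\Theta$ is a function of $X_1$ plus a function of $X_2$. By continuity and Lemma~\ref{lem:sep},
\[ \delta_{T(x,x)}+\delta_{T(x',x')}=2\delta_{T(x,x')} \]
for all $x,x'$ in the support of $X$. Therefore $T(X_1,X_2)$ is constant. By Lemma~\ref{lem:cubic}, $X$ is a deterministic fixed point of $T$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:zero}]
We have shown that the sequence $B_r$ is strictly decreasing unless $B_0$ is attained at a deterministic fixed point.

At positive temperature, the only fixed point is $\pi$, with value $\Phi^*=0$. Let $f$ be one of the $f_i$ with $\lambda_i=\lambda$, and let $X_s=\pi_s(1\pm\eta f(s))$ with a uniform random sign. Then $KX=1\mp\eta\lambda f$, and
\[ \Eb\fe=-\tfrac12\lambda^2\eta^4+O(\eta^6),\qquad \Eb\fs=-\tfrac32\lambda^4\eta^4+O(\eta^6). \]
So $B_0\le\frac34\lambda^2(1-2\lambda^2)\eta^4+O(\eta^6)$, which is negative for small $\eta$ when $2\lambda^2>1$.

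At zero temperature, a deterministic message $x$ has value $\max(a,3x)-\frac32x\ge a/2$. If instead $X$ is uniform on $\{a/3-\eta,\,a/3,\,a/3+\eta\}$, then $\Eb\fs=a+\frac59\eta$ and $\Eb\fe=a/3+\frac49\eta$. Hence $B_0\le a/2-\eta/9$.
\end{proof}

\section{Up to the Kesten--Stigum threshold} \label{sec:ks}

\subsection{Reconstruction}
An observation of a spin with law $\pi$ is described by the law $c$ of the posterior, a probability measure on $\Omega$ with mean $\pi$. We write $c\preceq c'$ if $c$ is a degraded version of $c'$. The trivial observation is $\iota=\delta_\pi$.

If the two children of a vertex are observed through $c$ and $c'$, we obtain an observation $c\circ c'$ of the vertex. It is the law of $T(x,x')$ under the measure $\sum_s\pi_s(Kx)_s(Kx')_s\,dc(x)\,dc'(x')$. With $\varphi(z)=z\log z$, let
\[ I(c,c')=\int\varphi(x^\top Kx')\,dc\,dc',\qquad W(c_1,c_2,c_3)=\int\varphi\Big(\sum_s\pi_s\prod_i(Kx_i)_s\Big)\,dc_1\,dc_2\,dc_3 . \]
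Thus $I$ is the mutual information between observations at the two ends of an edge. Both $\circ$ and $I$ are monotone under $\preceq$, and we extend all three operations multilinearly. From $\varphi(zz')=z\varphi(z')+z'\varphi(z)$ we get
\begin{equation}\label{eq:W}
W(c_1,c_2,c_3)=I(c_1\circ c_2,c_3)+W(c_1,c_2,\iota).
\end{equation}

Let $m_n(c)=\int\xi^{\otimes n}dc$ and $D=\mathrm{diag}(\lambda_i)$. We have $m_1(c)=0$ and $\sum_s\pi_s(Kx)_s(Kx')_s=1+\xi(x)\cdot D\xi(x')$. Expanding $\varphi$ around $1$ gives
\begin{equation}\label{eq:series}
I(c,c')=\sum_{n\ge2}\frac{m_n(c)\cdot m_n(c')}{n(n-1)},\qquad
W(c,c,\iota)=\sum_{n\ge2}\frac{(-1)^n\,m_n(c)\cdot D^{\otimes n}m_n(c)}{n(n-1)} .
\end{equation}
So $I$ is positive semidefinite, $I(\iota,\cdot)=0$, and $I(c,c)=0$ only for $c=\iota$. Also
\begin{equation}\label{eq:sdpi}
W(c,c,\iota)\le\lambda^2I(c,c).
\end{equation}

\begin{proposition}\label{prop:perc}
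If $2\lambda^2\le1$ and $p<1$, then the broadcast process on the root cluster of $p$-percolation on the binary tree is non-reconstructible, even when the cluster is known.
\end{proposition}

\begin{proof}
Let $R_p(c)=(1-p)\iota+p\,c\circ c$. Starting from the perfect observation, the iterates of $R_p$ decrease to a fixed point $c_p$, which is increasing in $p$. We need to show that $J(p)=I(c_p,c_p)$ vanishes for $p<1$. Since $J$ is nondecreasing, it is enough to do so at each point $p\in(0,1)$ where $J$ is differentiable.

Let $c=c_p$ and $\Delta=c-\iota$, and suppose that $J(p)=I(\Delta,\Delta)>0$. The derivative of $R_p$ at $c$ is $L\nu=2p\,c\circ\nu$. For $\nu,\nu'$ of mass zero, \eqref{eq:W} gives $I(L\nu,\nu')=2pW(c,\nu,\nu')$. So $L$ is symmetric with respect to $I$.

The fixed point equation reads $\Delta=p(2\,\iota\circ\Delta+\Delta\circ\Delta)$. As it is only quadratic, we can eliminate $\Delta\circ\Delta$ and obtain
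\[ L\Delta=2\Delta-2p\,\iota\circ\Delta . \]
By \eqref{eq:W}, $I(\iota\circ\Delta,\Delta)=W(c,c,\iota)$. Hence \eqref{eq:sdpi} yields
\[ I(L\Delta,\Delta)\ge\varrho\,J(p),\qquad \varrho=2-2p\lambda^2>1 . \]
Cauchy--Schwarz gives $I(L^{2n}\Delta,\Delta)\,J(p)\ge I(L^n\Delta,\Delta)^2$. So $I(L^n\Delta,\Delta)\ge\varrho^nJ(p)$ whenever $n$ is a power of $2$.

On the other hand, let $p'=p(1+t)$ with $t>0$ small. Monotonicity gives
\[ c_{p'}\succeq R_p^n\big(R_{p'}(c)\big)=R_p^n(c+t\Delta),\qquad\text{so}\qquad J(p')\ge I\big(R_p^n(c+t\Delta),c\big). \]
The right-hand side is a polynomial in $t$, with value $J(p)$ and derivative $I(L^n\Delta,\Delta)$ at $t=0$. Therefore $pJ'(p)\ge\varrho^nJ(p)$ for arbitrarily large $n$, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
Let $\pi$ be the stationary law and $K_{st}=M_{st}/\pi_t$. For $\gamma>1$ close to $1$, the matrix $K'=1+\gamma(K-1)$ has positive entries, is antiferromagnetic, and has parameter $\gamma\lambda$ with $2(\gamma\lambda)^2\le1$. A step of $M$ is a step of the chain of $K'$ with probability $1/\gamma$, and an independent sample from $\pi$ otherwise. Apply Proposition~\ref{prop:perc} to $K'$ with $p=1/\gamma$.
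\end{proof}

\subsection{The free energy}
It remains to pass from the tree to the graph. As in \cite{ckpz}, we show that a planted graph has relative entropy $o(N)$ with respect to the uniform one.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:planted} and Jensen's inequality give $\Eb F(G_{3N/2})\le o(N)$. For the lower bound, fix $\varepsilon>0$ and let $j^*=\lfloor(1-\varepsilon)3N/2\rfloor$. Below, $j\le j^*$, and constants may depend on $\varepsilon$.

\smallskip\noindent\emph{Step 1: a sequential planted model.}
Draw independent spins from $\pi$. Then repeatedly join two free half-edges $u,v$, chosen with probability proportional to $K_{\sigma_u\sigma_v}$. Let $\Qb_j$ be the law of $(G_j,\sigma)$. Let $\theta_j$ be the empirical spin distribution of the free half-edges, and let $H_j$ be the average of $K$ over free pairs. By \eqref{eq:xi},
\[ H_j=1-|\xi(\theta_j)|^2+O(1/N). \]
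The number of free half-edges of spin $s$ decreases in step $j$ by $2\pi_s+O(|\theta_j-\pi|+1/N)$ in conditional mean. The increments are bounded and at least $3\varepsilon N$ half-edges stay free. So Gronwall's inequality gives $\Eb_{\Qb}|\theta_j-\pi|^2=O(1/N)$.

The density of $\Qb_j$ with respect to $\Pb_j^*$ is $\Eb Z_{G_j}/\prod_{i<j}H_i$, and $\Eb Z_{G_j}=\Eb_{\Qb}\prod_{i<j}H_i=O(1)$. Since the $H_i$ are bounded below, it follows that
\begin{equation}\label{eq:bounded}
\KL(\Qb_j\,\|\,\Pb_j^*)=O(1).
\end{equation}
Thus events of probability $o(1)$ under $\Pb^*_j$ have probability $o(1)$ under $\Qb_j$. By the chain rule, the same holds when $\sigma$ is replaced by two conditionally independent copies $\sigma^1,\sigma^2$ given the graph.

\smallskip\noindent\emph{Step 2: the next edge is almost uniform.}
Let $u,v$ be independent uniform free half-edges. Under $\Pb_j^*$, condition on the graph and on all spins at distance at least $n$ from both $u$ and $v$. By the Markov property and Lemma~\ref{lem:planted}, with probability $1-o(1)$ the spins $\sigma_u,\sigma_v$ are then independent. By Proposition~\ref{prop:perc}, their conditional laws tend to $\pi$ as $N\to\infty$ and then $n\to\infty$. Hence
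\begin{equation}\label{eq:overlap}
\Eb\Big(\Eb\big[\xi(\sigma_u)\cdot\xi(\sigma_v)\,\big|\,G_j,u,v\big]\Big)^2=o(1).
\end{equation}
This is uniform in $j$, because it holds along any sequence for which $j/N$ converges.

The left-hand side of \eqref{eq:overlap} is the expected squared norm of the average of $\xi(\sigma^1_u)\otimes\xi(\sigma^2_u)$ over the free half-edges. That average is bounded, so by Step 1, \eqref{eq:overlap} also holds under $\Qb_j$.

Under $\Qb$, given $G_j$, the next edge has density $\Eb[K_{\sigma_u\sigma_v}/H_j\mid G_j]$ with respect to a uniform free pair. By \eqref{eq:xi} and \eqref{eq:overlap}, this density tends to $1$ in $L^2$. So each edge contributes $o(1)$ to the relative entropy. The law of $G_{j^*}$ under $\Qb$ therefore has relative entropy $o(N)$ with respect to $\Pb_{j^*}$.

\smallskip\noindent\emph{Step 3: transfer.}
For $\eta>0$ we have $\Pb^*_{j^*}(Z<e^{-\eta N})\le e^{-\eta N}/\Eb Z_{G_{j^*}}=o(1)$. So $F(G_{j^*})\ge-\eta N$ with $\Qb$-probability $1-o(1)$. By \eqref{eq:azuma} and Step 2, with $\Qb$-probability $1-o(1)$ the value $F(G_{j^*})$ is also within $\eta N$ of its mean under $\Pb_{j^*}$. That mean is therefore at least $-2\eta N$ for large $N$.

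The remaining edges change $F$ by at most $C\varepsilon N$, where $C$ does not depend on $\varepsilon$. Letting $\eta,\varepsilon\to0$ gives $\Eb F(G_{3N/2})=o(N)$, as required. Finally, $B_r\ge0$ by Proposition~\ref{prop:interp}, and the deterministic trial $\pi$ shows that $B_r\le0$.
\end{proof}

\end{document}
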